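# The price of a random bit in black-box tests for stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized algorithm is stable if removing one training point changes its predictions only slightly, once the random seeds of the two fits are suitably paired. When the pairing is given, Kim and Barber showed that stability can be certified from a bounded number of independent training sets. We ask how much data is needed when the test must decide whether a good pairing exists. For algorithms that use $b$ random bits and are stable by a wide margin, we find a sharp threshold: certifying failure probability $\delta$ at sample size $n$ takes $(1+o(1))\,nb/(2\log\frac1{1-\delta})$ labeled points. Below the threshold, no test does appreciably better than guessing, even with access to the algorithm's code. Above it, a black-box test succeeds by re-splitting the data. With unlimited random bits, no amount of data suffices.

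## 1 Introduction

Many regression algorithms take two inputs, a dataset and a source of randomness:

$$
\mathcal A:\quad \underbrace{(X_1,Y_1),\dots,(X_n,Y_n)}_{\text{training data}},\ \ \underbrace{\xi}_{\text{seed}}\quad\mapsto\quad \underbrace{\widehat\mu:\mathbb R^d\to\mathbb R}_{\text{fitted model}} .
$$

To say that $\mathcal A$ is insensitive to the removal of a training point, we must compare two fits, and so we must decide how their seeds are related. Reusing the same seed can be misleading. Suppose that $\mathcal A$ trains on a random subsample of size $m\ll n$. With the same seed, a routine that draws $m$ indices out of $n$, and then $m$ out of $n-1$, may return unrelated subsamples. Yet the seeds can be paired so that the two subsamples coincide with probability $1-m/n$. It is therefore natural to call an algorithm stable if *some* coupling of the seeds makes the two fits close.

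Kim and Barber (2021) introduced this definition in their study of black-box tests for stability. For the same seed or for independent seeds, they showed that a Binomial test on a single split of the data is optimal in a range of regimes. For the coupling definition, they proved an analogous bound on power, and noted that their test would require knowing the best coupling. This suggests a question: how much data does it cost not to know the coupling? One might expect no cost at all, since a black-box test chooses the seeds itself and can run the algorithm as often as it likes.

We show that there is a cost, and that it is paid for each random bit. If the algorithm uses $b$ bits and is stable by a wide margin, then for large $n$ and $b$, certification at failure probability $\delta$ becomes possible exactly when the data amount to

$$
\kappa^*=\frac{b}{2\log\frac{1}{1-\delta}} \tag{1.1}
$$

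training sets of size $n$ (Theorems 1 and 2). We also show that with seeds of unlimited length, only stability under independent seeds can be certified uniformly (Theorem 3), and we determine the order of the sample size for every margin (Theorem 4).

## 2 Background and framework

We use the setting of Kim and Barber (2021). An algorithm maps a dataset $\mathcal D$ of points in $\mathbb R^d\times\mathbb R$ and a seed $\xi\sim\mathrm{Uniform}[0,1]$ to a fitted function $\mathcal A[\mathcal D;\xi]$. Predictions are jointly measurable in the data, the seed and the test point. Algorithms are *symmetric*: for each dataset and each reordering of it, some coupling of the seeds gives the same fitted function. Logarithms are natural, and $[K]=\{1,\dots,K\}$.

### 2.1 Stability of randomized algorithms

Fix $n\ge2$ and a distribution $P$. A *batch* $W=((X_1,Y_1),\dots,(X_n,Y_n),X_{n+1})$ consists of $n$ training points and one test point, drawn i.i.d. from $P$. The two predictions to be compared are

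$$
f_\xi(W)=\mathcal A\big[(X_i,Y_i)_{i\le n};\xi\big](X_{n+1}),\qquad
g_{\xi'}(W)=\mathcal A\big[(X_i,Y_i)_{i\le n-1};\xi'\big](X_{n+1}).
$$

A *coupling* is a distribution $Q$ on $[0,1]^2$ with uniform marginals. For $\epsilon\geq0$, put

$$
\delta_\epsilon(Q)=\mathbb P\{|f_\xi(W)-g_{\xi'}(W)|>\epsilon\},\qquad (\xi,\xi')\sim Q\text{ independently of }W.
$$

**Definition 1** (Kim and Barber, 2021, Appendix E). The triple $(\mathcal A,P,n)$ is *$(\epsilon,\delta)$-coupling-stable* if $\delta_\epsilon(Q)\le\delta$ for some coupling $Q$.

We write $\delta^{\rm cpl}_\epsilon=\inf_Q\delta_\epsilon(Q)$, and $\delta^{\perp}_\epsilon$ for the value of $\delta_\epsilon(Q)$ under independent seeds.

We also need a measure of the margin by which stability holds. Let $\rho(x,y)=\min\{1,|x-y|/\epsilon\}$, or $\rho(x,y)=\mathbb 1\{x\ne y\}$ if $\epsilon=0$, and define

$$
\omega=\inf_Q\mathbb E\big[\rho(f_\xi(W),g_{\xi'}(W))\big].
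$$

Then

$$
\delta^{\rm cpl}_\epsilon\ \le\ \omega\ \le\ \delta^{\rm cpl}_{t\epsilon}+t\qquad\text{for all }t\in[0,1]. \tag{2.1}
$$

Thus $\omega$ is small whenever the algorithm is coupling-stable with parameters much smaller than those being tested.

**Definition 2.** A *$b$-bit algorithm* is one that depends on $\xi$ only through its first $b$ binary digits. We then identify the seeds with $[K]$, where $K=2^b$.

### 2.2 The testing problem

A test receives $N_\ell$ labeled and $N_u$ unlabeled points drawn from $P$. It returns $\widehat T\in\{0,1\}$, where $\widehat T=1$ is a claim of stability. It is *valid at level $\alpha$ for $\mathcal A$* if

$$
\mathbb P\{\widehat T=1\}\le\alpha\quad\text{for every $P$ such that $(\mathcal A,P,n)$ is not $(\epsilon,\delta)$-coupling-stable.}
$$

A *black-box test* accesses $\mathcal A$ only through countably many calls, on datasets, seeds and test points of its choice. The tests we construct are of this kind. Our bounds on power apply to all tests, including those that know $\mathcal A$ completely.

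Let $\kappa=\min\{N_\ell/n,(N_\ell+N_u)/(n+1)\}$, so that the data contain $\lfloor\kappa\rfloor$ disjoint batches. Kim and Barber (2021, Theorem 5) show that a black-box test that is valid for all algorithms has power at most

$$
\alpha\Big(\frac{1-\delta^{\rm cpl}_\epsilon}{1-\delta}\Big)^{\kappa} \tag{2.2}
$$

at any coupling-stable triple. When $\delta^{\rm cpl}_\epsilon=0$ and $\alpha=\delta=0.1$, this bound is vacuous for $\kappa\ge22$. We know of no sharper bound for Definition 1.

### 2.3 Related work

Elisseeff et al. (2005) extended the stability theory of Bousquet and Elisseeff (2002) to randomized algorithms, using a specific coupling for bagging. Luo and Barber (2024) bound the power of tests of same-seed stability under computational constraints. Soloff et al. (2024) and Barber and Samworth (2026) obtain stability by ensembling, which avoids testing. Hopkins and Moran (2025) count the random bits needed to *achieve* notions of stability such as replicability.

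Mathematically, the closest result is due to Goldreich and Ron (2023, Claim 1.12). They consider two distributions, each supported on at most $K$ binary strings, that are $\delta$-far in earth mover's distance for the relative Hamming metric. They show that $O(\delta^{-1}\log K)$ random coordinates preserve this distance up to a constant factor, and remark that such a projection needs the factor $\log K$. For binary predictions, with batches as coordinates, their claim gives the order of magnitude in our Theorem 1. Our contributions are the exact threshold, the use of overlapping batches to reach it, and matching bounds for all tests. Sources for individual techniques are given where they are used.

## 3 A sharp threshold for testing

We first describe a test and find how much data it needs. We then show that no test can manage with less.

### 3.1 The assignment test

Let $\mathcal A$ be a $b$-bit algorithm. Each ordered choice of $n+1$ of the $N_\ell$ labeled points defines a batch.

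1. For each pair of seeds, let $\widehat\Gamma(\xi,\xi')$ be the average of $\rho(f_\xi(W),g_{\xi'}(W))$ over all these batches.
2. Solve the assignment problem over permutations $\pi$ of $[K]$:
$$\widehat\omega=\min_\pi\frac1K\sum_{\xi\in[K]}\widehat\Gamma(\xi,\pi(\xi)).$$
3. For a threshold $\tau>0$, return $\widehat T=\mathbb 1\{\widehat\omega\le2\tau\}$.

**Theorem 1.** *Fix $\delta,\eta\in(0,1)$. There are positive constants $\tau,c,n_0,b_0$, depending only on $(\delta,\eta)$, with the following property. Let $\epsilon\ge0$, $n\ge n_0$, $b\ge b_0$, and*

$$N_\ell\ge(1+\eta)\,n\kappa^*,$$

*where $\kappa^*$ is defined in (1.1). Then, for every $b$-bit algorithm and every $P$, the assignment test satisfies:*

*(a) if $(\mathcal A,P,n)$ is not $(\epsilon,\delta)$-coupling-stable, then $\mathbb P\{\widehat T=1\}\le e^{-cb}$;*

*(b) if $\omega\le\tau$, then $\mathbb P\{\widehat T=1\}\ge1-e^{-cb}$.*

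In particular, for large $b$ the test is valid at level $\alpha$ for all $b$-bit algorithms. The proof is in Appendix A.

The difficulty is in part (a). A union bound over the possible partners of a seed needs $b\log 2/\log\frac1{1-\delta}$ batches, about $1.39$ times too many. With only $(1+\eta)\kappa^*$ batches, a seed may still have exponentially many false partners, and we must show that these cannot be assembled into a matching. To do so, we group seeds by their predictions and follow a potential that controls the largest matching within groups. Revealing the data in small blocks, and querying a sparse random family of overlapping batches, makes this potential decay at the required rate.

### 3.2 A matching bound on the power of every valid test

The assignment test makes no use of the structure of $\mathcal A$. Our next result shows that, in the worst case, this structure is of no help.

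**Theorem 2.** *Fix $\delta,\eta\in(0,1)$. There are positive constants $c,n_0,b_0$, depending only on $(\delta,\eta)$, such that for all $\epsilon\ge0$, $n\ge n_0$ and $b\ge b_0$, some $b$-bit algorithm $\mathcal A$ has the following property. If*

$$N_\ell\le(1-\eta)\,n\kappa^*$$

*and $N_u$ is arbitrary, then every test that is valid at level $\alpha$ for $\mathcal A$ satisfies*

$$\mathbb P\{\widehat T=1\}\le\alpha+e^{-cb}$$

*for some distribution $P$ with $\omega=0$.*

The proof, in Appendix B, constructs an algorithm whose best coupling shifts the seed by an unknown vector over $\mathbb F_2$. Rare training points each impose one linear equation on this vector. A random equation is violated half of the time, so instability $\delta$ corresponds to about $2\log\frac1{1-\delta}$ equations per batch. Until about $b$ equations have been seen, a consistent system looks like a random one. This last step is a familiar shattering argument from property testing (see, e.g., Blais et al., 2021).

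#### 3.2.1 Optimality of the assignment test

Theorems 1 and 2 show that the best worst-case power, over triples with $\omega\le\tau$, jumps from $\alpha$ to $1$ at $N_\ell=n\kappa^*$. Equivalently, the smallest failure probability that can be certified is asymptotically

$$
1-\exp\Big(-\frac{nb}{2N_\ell}\Big).
$$

For $\delta=0.1$, each random bit costs about $4.75$ training sets, whereas (2.2) never demands more than $22$ in total at level $\alpha=0.1$. For algorithms that toss one coin per training point, the required amount of data is quadratic in $n$.

These are worst-case statements. An analyst who can name a good coupling in advance can still run the Binomial test with that coupling.

#### 3.2.2 The role of re-splitting

In the regimes where the Binomial test is optimal, nothing is gained by going beyond one split of the data. For Definition 1, one split is not enough to reach the threshold. Call a test *single-split* if it sees only the predictions $f_\xi(W)$ and $g_\xi(W)$, for all seeds, on a fixed family of disjoint batches.

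**Proposition 1.** *For $\delta<1/2$, the conclusion of Theorem 2 holds for single-split tests with at most $(1-\eta)\,b/(2\delta)$ batches.*

The proof is also in Appendix B. Since $b/(2\delta)>\kappa^*$, overlapping batches strictly reduce the amount of data needed.

## 4 Extensions

We now remove the bound on the length of the seed, and then the requirement of a wide margin.

### 4.1 Seeds of unlimited length

The algorithm in Theorem 2 is built for the purpose. If seeds may be arbitrarily long, the same difficulty can be planted in any algorithm that is unstable under independent seeds, without changing the distribution of its output.

Append to each feature vector an irrelevant real-valued *tag*, drawn independently from a distribution $\nu$. Write $P\otimes\nu$ for the distribution of the tagged data. A *reseeding* of $\mathcal A$ is an algorithm that uses the tags and its own seed to produce a uniform seed, and then runs $\mathcal A$ on the untagged data. On every dataset, its fitted model has the same distribution as that of $\mathcal A$.

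**Theorem 3.** *Suppose that $(\mathcal A,P,n)$ has $\delta^\perp_\epsilon>\delta$. Then $\mathcal A$ has a reseeding $\widetilde{\mathcal A}$ with the following property. For any $N_\ell,N_u$, any $\gamma>0$, and any test that is valid at level $\alpha$ for $\widetilde{\mathcal A}$, there is a tag distribution $\nu$ such that*

$$
\delta^{\rm cpl}_{\epsilon'}(\widetilde{\mathcal A},P\otimes\nu,n)\le\delta^{\rm cpl}_{\epsilon'}(\mathcal A,P,n)\quad\text{for all }\epsilon'\ge0,
$$

*and yet $\mathbb P\{\widehat T=1\}\le\alpha+\gamma$ under $P\otimes\nu$.*

The proof, in Appendix C, uses a birthday argument of the kind common in distribution-free inference (e.g., Barber, 2020).

Conversely, if $\delta^\perp_\epsilon<\delta$, then the Binomial test with independent seeds has power tending to one as $\kappa\to\infty$. This holds uniformly over reseedings and tag distributions, since neither changes $\delta^\perp_\epsilon$. Apart from the boundary case, then, coupling stability can be certified uniformly in this sense exactly when no coupling is needed.

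### 4.2 Narrow margins

Suppose now that we want power whenever $\delta^{\rm cpl}_\epsilon\le\delta'$, where $\delta'$ may be close to $\delta$. Let $I(Q)$ be the mutual information between the two seeds under $Q$. For a $b$-bit algorithm, we may always take $I(Q)\le b\log2$ by drawing the unused digits independently.

**Theorem 4.** *Fix $\epsilon\ge0$, $n\ge2$, $\alpha\in(0,1)$ and $0<\delta'<\delta<1$. Let $h=(\sqrt\delta-\sqrt{\delta'})^2$.*

*(a) There is a black-box test, valid at level $\alpha$ for all algorithms, such that for every triple and every coupling $Q$ with $\delta_\epsilon(Q)\le\delta'$,*

$$\mathbb P\{\widehat T=1\}\ge1-\alpha^{-1}\exp\{I(Q)-\lfloor\kappa\rfloor h\}.$$

*(b) Suppose $\delta\le1/4$ and $b\ge2$. There is a $b$-bit algorithm such that every test that is valid for it at level $\alpha$ satisfies*

$$\mathbb P\{\widehat T=1\}\le\alpha+2^{-b/2}\exp\Big\{\frac{16hN_\ell}{n-1}\Big\}$$

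*for some $P$ with $\delta^{\rm cpl}_\epsilon\le\delta'$.*

The proof is in Appendix D. Part (a) applies the PAC-Bayes method (Catoni, 2007) to couplings. For $\delta\le 1/4$, fixed $\alpha$ and large $b$, the two parts show that the number of labeled points needed for high power is

$$
N_\ell\asymp\frac{nb}{(\sqrt\delta-\sqrt{\delta'})^2},
$$

with universal constants. The test in (a) does not need to know $b$, and it pays only for the information that the two seeds must share.

## 5 Discussion

We have seen that the data needed to certify coupling stability grow linearly with the length of the seed, and we have found the exact rate when stability holds by a wide margin. We close with a variant of the definition and two open questions.

### 5.1 Data-dependent couplings

Suppose that the coupling may be chosen after seeing the batch. The relevant quantity is then

$$
\mathbb E_W\Big[\inf_Q Q\{|f_\xi(W)-g_{\xi'}(W)|>\epsilon\}\Big]\ \le\ \delta^{\rm cpl}_\epsilon .
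$$

The inner infimum depends only on the distributions of the two predictions given $W$, which countably many calls reveal. Tossing a coin with this bias for each batch gives a Binomial count, so Kim and Barber's test applies with no dependence on $b$.

Definition 1 thus lies between this weaker notion and the stronger same-seed notion, and both of these can be tested from a bounded number of batches. Its cost comes from seeking one coupling that also works on unseen data.

### 5.2 Open questions

Theorem 4 gives the order of the threshold for narrow margins, but not its constant. In addition, our results concern data rather than computation: the assignment test runs the algorithm on every seed and every batch. We do not know how many calls are needed to operate near the threshold.

## References

Aizenman, M., Sims, R. and Starr, S. L. (2003). Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Physical Review B* 68.

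Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14.

Barber, R. F. and Samworth, R. J. (2026). Algorithmic stability via ensembling. arXiv:2609.10428.

Blais, E., Ferreira Pinto Jr., R. and Harms, N. (2021). VC dimension and distribution-free sample-based testing. *STOC*. arXiv:2012.03923.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56.

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D. P., Schapire, R. E. and Warmuth, M. K. (1997). How to use expert advice. *Journal of the ACM* 44.

Elisseeff, A., Evgeniou, T. and Pontil, M. (2005). Stability of randomized learning algorithms. *JMLR* 6.

Goldreich, O. and Ron, D. (2023). Testing distributions of huge objects. *TheoretiCS* 2. arXiv:2212.12802.

Harremoës, P. and Topsøe, F. (2001). Inequalities between entropy and index of coincidence derived from information diagrams. *IEEE Transactions on Information Theory* 47.

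Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.

Hopkins, M. and Moran, S. (2025). The role of randomness in stability. arXiv:2502.08007.

Kim, B. and Barber, R. F. (2021). Black-box tests for algorithmic stability. arXiv:2111.15546.

Luo, Y. and Barber, R. F. (2024). Is algorithmic stability testable? A unified framework under computational constraints. arXiv:2405.15107.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *JMLR* 25.

## Appendix A. Proof of Theorem 1

For $s\in(0,1)$, write

$$a=\frac{1+s}2,\qquad\theta=2(1-2^{-s})\in(0,1).$$

### A.1 An inequality for probability vectors

**Lemma 1.** *For finitely supported probability vectors $\mu$ and $\nu$,*

$$\sum_y(\mu_y\nu_y)^a\le1-\theta\Big(1-\sum_y\mu_y\nu_y\Big).$$

When $\mu=\nu$ and $s\downarrow0$, this reduces to a known inequality between entropy and collision probability (see Harremoës and Topsøe, 2001). The resulting factor $1/2$ in (1.1) parallels the bound of $\frac12\log_2K$ expected mistakes for prediction with $K$ experts, one of which is perfect (Cesa-Bianchi et al., 1997).

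*Proof.* Put $r_y=\sqrt{\mu_y\nu_y}$, so that $\sum_yr_y\le1$. We must show that $\sum_y(r_y^{1+s}-\theta r_y^2)\le1-\theta$. Each term is nonnegative, so we may append an entry and assume $\sum_yr_y=1$. The claim then reads

$$\sum_yr_y\psi(r_y)\ge0,\qquad\text{where }\psi(r)=1-r^s-\theta(1-r).$$

The function $\psi$ is convex and vanishes at $1/2$ and $1$. It is therefore nonnegative and nonincreasing on $[0,1/2]$. This settles the case where all $r_y\le1/2$, and the case where some $r_y=1$ is immediate.

Otherwise, one entry equals $1-x$ with $0<x<1/2$, and the others are at most $x$. Write $\psi(r)=(r-\frac12)(r-1)\varphi(r)$. Then $\varphi(r)$ is the second divided difference of $\psi$ at $\frac12,1,r$, which is nonincreasing in $r$ because $\psi'''<0$. Hence

$$\sum_yr_y\psi(r_y)\ge x\psi(x)+(1-x)\psi(1-x)=x(1-x)\big(\tfrac12-x\big)\{\varphi(x)-\varphi(1-x)\}\ge0.\qquad\square$$

### A.2 A potential for matchings

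Fix an integer $L\ge2$. Let $Z_1,\dots,Z_M$ be i.i.d., and let $\mathcal F,\mathcal G\subseteq[K]$. Suppose we are given measurable real functions $F_\xi$ and $G_{\xi'}$ of $L$ arguments, for $\xi\in\mathcal F$ and $\xi'\in\mathcal G$.

A *tuple* is an ordered list $e$ of $L$ distinct indices in $[M]$. The pair $(\xi,\xi')$ *agrees at $e$* if $F_\xi(Z_e)=G_{\xi'}(Z_e)$. It *agrees on* a set $H$ of tuples if it agrees at each of them.

For $x\in\mathbb R^H$, let $A_x$ count the $\xi\in\mathcal F$ with $(F_\xi(Z_e))_{e\in H}=x$. Let $B_x$ count the $\xi'\in\mathcal G$ with $(G_{\xi'}(Z_e))_{e\in H}=x$. Define

$$\Phi(H)=\sum_x(A_xB_x)^a.$$

Since $\min\{A_x,B_x\}\le(A_xB_x)^a$,

$$\text{any matching in $\mathcal F\times\mathcal G$ has at most $\Phi(H)$ pairs that agree on $H$.}\tag{A.1}$$

Give a pair the weight $w_H(\xi,\xi')=(A_xB_x)^{a-1}$ if it agrees on $H$ with common value $x$, and weight zero otherwise. The weights sum to $\Phi(H)$. For $H\subseteq H'$, we have

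$$w_{H'}(\xi,\xi')\ge w_H(\xi,\xi')\quad\text{if the pair agrees on }H',\tag{A.2}$$

$$\Phi(H')\le\Phi(H)-\theta\sum_{\xi,\xi'}w_H(\xi,\xi')\,\mathbb 1\{(\xi,\xi')\text{ does not agree on }H'\}.\tag{A.3}$$

Inequality (A.2) holds because the counts decrease and $a<1$. For (A.3), fix $x$ with $A_xB_x>0$. Let $\mu$ and $\nu$ be the empirical distributions of the values on $H'$ among the seeds counted by $A_x$ and $B_x$. These seeds contribute $(A_xB_x)^a\sum_y(\mu_y\nu_y)^a$ to $\Phi(H')$, and exactly $A_xB_x(1-\sum_y\mu_y\nu_y)$ of their pairs fail to agree on $H'$. Apply Lemma 1 and sum over $x$.

**Lemma 2.** *Fix $L\ge2$, $s,\Delta\in(0,1)$, and $0<p<p_0:=1-(1-\Delta)^{1/L}$. There are integers $C$ and $M_0$, depending only on these parameters, such that the following holds for $M\ge M_0$. Suppose that*

$$\mathbb P\{F_\xi(Z_1,\dots,Z_L)\ne G_{\xi'}(Z_1,\dots,Z_L)\}\ge\Delta\quad\text{for all }(\xi,\xi')\in\mathcal F\times\mathcal G.\tag{A.4}$$

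*In each of $J=CM$ rounds, select each tuple with probability $M^{-L}$, independently of everything else. Let $H$ be the set of tuples selected at least once. Then*

$$\mathbb E[\Phi(H)]\le K^{1+s}e^{-\theta pM}.$$

The proof adds tuples and indices one step at a time, in the style of the cavity method (e.g., Aizenman et al., 2003).

*Proof.* We may assume that $\mathcal F$ and $\mathcal G$ are nonempty. Let $H_{t,j}$ be the set of tuples within $[t]$ selected in the first $j$ rounds, and let $z(t,j)=\mathbb E[\Phi(H_{t,j})]$. This quantity is positive, since $H_{t,j}$ may be empty. By (A.3), it is nonincreasing in both arguments, and

$$z(t,0)=z_0:=(|\mathcal F||\mathcal G|)^a\le K^{1+s}.$$

As $\theta p<1$, we may assume $z(M,J)\ge z_0e^{-M}$. Choose $\beta\in(0,1)$ with $(1-\beta)p_0>p$, and put $t_1=\lceil\beta M\rceil$.

*Step 1: choosing a round.* For $t\ge L$ and a tuple $e$ within $[t]$, let

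$$y(t,j)=\frac{1}{z(t,j)}\,\mathbb E\Big[\sum_{\xi,\xi'}w_{H_{t,j}}(\xi,\xi')\,\mathbb 1\{(\xi,\xi')\text{ disagrees at }e\}\Big].$$

This does not depend on $e$, because the joint distribution of $(Z_1,\dots,Z_t,H_{t,j})$ is invariant under relabeling of $[t]$.

For $t\ge t_1+L$, there are at least $(\beta M)^L$ tuples within $[t]$. Round $j+1$ therefore selects at least one of them with probability at least $q=1-e^{-\beta^L}$. On this event, a uniform choice among those selected is a uniform tuple within $[t]$, independent of the $Z_i$ and of earlier rounds. By (A.3),

$$z(t,j+1)\le z(t,j)\{1-\theta q\,y(t,j)\}.$$

It follows that $\theta q\sum_{j<J}y(t,j)\le\log\{z_0/z(t,J)\}\le M$. Summing over $t$ and averaging over $j$, we find a $j<J$ such that

$$\sum_{t=t_1+L}^My(t,j)\le\frac{M}{\theta qC}.\tag{A.5}$$

Fix this $j$ and drop it from the notation.

*Step 2: adding an index.* Let $t_1\le t\le M-L$. Define a joint distribution of the $Z_i$, the selections and a pair $(\xi,\xi')$ by

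$$\mathbb P_t\{E\}=\frac1{z(t)}\,\mathbb E\Big[\sum_{\xi,\xi'}w_{H_t}(\xi,\xi')\,\mathbb 1_E\Big].$$

The weights depend only on $(Z_1,\dots,Z_t,H_t)$. Under $\mathbb P_t$, the later $Z_i$ and the selections of tuples not within $[t]$ therefore keep their distribution, and are independent of $(\xi,\xi',Z_1,\dots,Z_t,H_t)$.

Let $\gamma_t$ be the $\mathbb P_t$-probability that the pair does not agree on $H_{t+1}$. By (A.3),

$$z(t+1)\le z(t)e^{-\theta\gamma_t}.\tag{A.6}$$

For $i\in[L]$, let $E_i$ be the event that the pair agrees at every tuple of $H_{t+L}$ lying within $[t]\cup\{t+i\}$. Given $(\xi,\xi',Z_1,\dots,Z_t,H_t)$, these events are independent and equally likely. Jensen's inequality gives

$$\mathbb P_t\{E_1\cap\dots\cap E_L\}\ge(1-\gamma_t)^L.$$

Let $e=(t+1,\dots,t+L)$. On this intersection, at least one of three events occurs.

- The pair agrees at $e$. By (A.4), this has probability at most $1-\Delta$.
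- Some tuple of $H_{t+L}$ contains two or more indices of $e$. There are at most $L^4M^{L-2}$ candidate tuples, each selected with probability at most $CM^{1-L}$. So this has probability at most $CL^4/M$.
- The pair agrees on $H_{t+L}$ and disagrees at $e$. By (A.2), this has probability at most $y(t+L)\,z(t+L)/z(t)\le y(t+L)$.

Hence $(1-\gamma_t)^L\le1-\Delta+y(t+L)+CL^4/M$. By concavity of the $L$-th root,

$$\gamma_t\ge p_0-\frac{y(t+L)+CL^4/M}{1-\Delta}.$$

Summing and applying (A.5),

$$\sum_{t=t_1}^{M-L}\gamma_t\ge p_0\{(1-\beta)M-L\}-\frac1{1-\Delta}\Big(\frac M{\theta qC}+CL^4\Big).$$

The right side is at least $pM$ if we first choose $C$ large and then $M_0$ large. By (A.6) and monotonicity, $z(M,J)\le z_0e^{-\theta pM}$. $\square$

### A.3 Validity

Write $\Gamma(\xi,\xi')=\mathbb E[\rho(f_\xi(W),g_{\xi'}(W))]$. Let $\widehat\pi$ be a permutation attaining $\widehat\omega$, chosen as a function of the data.

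*Constants.* Put $\lambda=\log\frac1{1-\delta}$. As $L\to\infty$ and $\Delta\uparrow\delta$, we have $Lp_0\to\lambda$. As $s\downarrow0$, we have $\theta/(s\log2)\to2$. We can therefore fix $L$, $\Delta<\delta$, $s$ and $p<p_0$ so that

$$c_1:=\theta p\,(1+\eta/2)\frac{L}{2\lambda}-s\log2>0.$$

Take $C$ from Lemma 2, and set

$$M=\lceil(1+\eta/2)L\kappa^*\rceil,\qquad m=\lceil(n+1)/L\rceil.$$

For large $n_0$ and $b_0$, we have $M\ge M_0$ and

$$Mm\le\{(1+\eta/2)\kappa^*+1\}(n+L)\le N_\ell.$$

Also $J=CM\le c_2b$ for a constant $c_2$. Let $\tau_0=c_1/(4c_2)$ and $\tau=\tau_0(\delta-\Delta)/4$.

*Separated sets of seeds.* Fix nonrandom sets $\mathcal F,\mathcal G\subseteq[K]$ with $\Gamma\ge\Delta$ on $\mathcal F\times\mathcal G$, and let

$$\mathcal N(\mathcal F,\mathcal G)=\#\{\xi\in\mathcal F:\ \widehat\pi(\xi)\in\mathcal G,\ \widehat\Gamma(\xi,\widehat\pi(\xi))\le\tau_0\}.$$

We claim that

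$$\mathbb E[\mathcal N(\mathcal F,\mathcal G)]\le Ke^{-c_1b/2}.\tag{A.7}$$

Shuffle the labeled data uniformly at random, and cut the first $Mm$ points into $M$ blocks of size $m$. Let $Z_i$ consist of block $i$ and an independent offset $O_i\sim\mathrm{Uniform}[0,1]$. The $Z_i$ are i.i.d.

For a tuple $e=(e_1,\dots,e_L)$, concatenate its blocks and form a batch $W_e$ from the first $n+1$ points. Define

$$F_\xi(Z_e)=\lfloor f_\xi(W_e)/\epsilon+O_{e_1}\rfloor,\qquad G_{\xi'}(Z_e)=\lfloor g_{\xi'}(W_e)/\epsilon+O_{e_1}\rfloor.$$

If $\epsilon=0$, use the predictions themselves. Given $W_e$, the pair disagrees at $e$ with probability $\rho(f_\xi(W_e),g_{\xi'}(W_e))$. Thus (A.4) holds, and Lemma 2 gives

$$\mathbb E[\Phi(H)]\le K^{1+s}e^{-\theta pM}\le Ke^{-c_1b}.$$

Now fix a pair of seeds, and let $x$ be the fraction of all tuples at which it disagrees. Given the data, the shuffle and the offsets, the pair agrees on $H$ with probability at least

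$$(1-M^{-L})^{JxM^L}\ge e^{-2Jx}.$$

Given only the data, each $W_e$ is a uniformly chosen batch, so $x$ has conditional mean $\widehat\Gamma(\xi,\xi')$. By Jensen's inequality, each pair counted by $\mathcal N(\mathcal F,\mathcal G)$ agrees on $H$ with conditional probability at least $e^{-2J\tau_0}\ge e^{-c_1b/2}$. These pairs form a matching, so (A.1) gives

$$\mathbb E[\Phi(H)\mid\text{data}]\ge e^{-c_1b/2}\,\mathcal N(\mathcal F,\mathcal G).$$

Taking expectations proves (A.7).

*Reduction to separated sets.* By duality for the assignment problem, there are nonrandom functions $u,v$ on $[K]$ such that

$$u(\xi)-v(\xi')\le\Gamma(\xi,\xi')\ \text{ for all }\xi,\xi',\qquad\frac1K\sum_\xi\{u(\xi)-v(\xi)\}=\omega.$$

We may take their values in $[0,1]$. Indeed, shift both so that $\min v=0$, which forces $u\le1$. Replacing $u$ by $\max\{u,0\}$ and $v$ by $\min\{v,1\}$ then preserves feasibility and does not decrease the objective.

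For $r\in[0,1]$, let $\mathcal F_r=\{u\ge r+\Delta\}$ and $\mathcal G_r=\{v\le r\}$. Then $\Gamma\ge\Delta$ on $\mathcal F_r\times\mathcal G_r$. The set of $r$ for which $(\xi,\xi')\in\mathcal F_r\times\mathcal G_r$ has length $(u(\xi)-v(\xi')-\Delta)_+\le1$. Moreover, at most $K\widehat\omega/\tau_0$ seeds have $\widehat\Gamma(\xi,\widehat\pi(\xi))>\tau_0$. Therefore

$$\omega-\Delta\le\frac1K\sum_\xi\big(u(\xi)-v(\widehat\pi(\xi))-\Delta\big)_+\le\frac{\widehat\omega}{\tau_0}+\frac1K\int_0^1\mathcal N(\mathcal F_r,\mathcal G_r)\,dr.$$

If the triple is not coupling-stable, then $\omega\ge\delta$ by (2.1). On the event $\widehat\omega\le2\tau$, the last term must then be at least $(\delta-\Delta)/2$. By (A.7) and Markov's inequality,

$$\mathbb P\{\widehat T=1\}\le\frac{2}{\delta-\Delta}\,e^{-c_1b/2}.$$

This proves (a), for suitable $c$ and $b_0$.

### A.4 Power

By Birkhoff's theorem, $\omega$ is attained by a permutation $\pi^*$. Thus $\widehat\omega\le U$, where $U=K^{-1}\sum_\xi\widehat\Gamma(\xi,\pi^*(\xi))$. This is a U-statistic of order $n+1$, with kernel in $[0,1]$ and mean $\omega$. For such a statistic, Hoeffding (1963, Section 5) gives

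$$\mathbb P\{U-\omega\ge\tau\}\le\exp\{-2\tau^2\lfloor N_\ell/(n+1)\rfloor\}.$$

Since $\omega\le\tau$ and $\lfloor N_\ell/(n+1)\rfloor\ge\kappa^*/2-1$, part (b) follows after adjusting $c$ and $b_0$. $\square$

## Appendix B. Proofs of Theorem 2 and Proposition 1

### B.1 The construction

Fix integers $r,m\ge1$ with $rm\le n-1$ and $k:=b-r\ge1$. Write the seed as $(\sigma,\zeta)\in\mathbb F_2^k\times\mathbb F_2^r$. Read a response $Y_i\in\{0,\dots,2^{k+1}-1\}$ in binary as a pair $(v_i,y_i)\in\mathbb F_2^k\times\mathbb F_2$, and read any other response as $(0,0)$. Let $I_1,\dots,I_r$ be disjoint subsets of $[n-1]$, each of size $m$.

On a dataset $\mathcal D$ of size $n$ or $n-1$, the algorithm computes the bits

$$R_j=\zeta_j+\sum_{i\in I_j}\Big(\langle v_i,\sigma\rangle+y_i\,\mathbb 1\{|\mathcal D|=n\}\Big)\pmod 2,\qquad j\in[r].$$

It returns the constant function $(1+\epsilon)\sum_j2^{j-1}R_j$. At other sizes it returns zero. Reordering the data can be offset by a shift of $\zeta$ that depends on $\sigma$, so the algorithm is symmetric. Two predictions are within $\epsilon$ exactly when all their bits agree.

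In all distributions below, $X=0$, so unlabeled data carry no information. Each point is *marked* with probability $p$, and an unmarked point has $(v,y)=(0,0)$. A marked point has $v$ uniform on $\mathbb F_2^k$, and its bit $y$ is drawn as follows.

- Under $P_{\rm null}$, $y$ is an independent fair bit.
- Under $P_{\sigma^*}$, where $\sigma^*\in\mathbb F_2^k$, we set $y=\langle v,\sigma^*\rangle$.

For seeds $(\sigma,\zeta)$ and $(\sigma',\zeta')$, the bits of the two fits differ by

$$\zeta_j+\zeta_j'+\sum_{i\in I_j}\big(\langle v_i,\sigma+\sigma'\rangle+y_i\big).\tag{B.1}$$

Under $P_{\sigma^*}$, the coupling $(\sigma',\zeta')=(\sigma+\sigma^*,\zeta)$ makes (B.1) vanish, so $\omega=0$. Under $P_{\rm null}$, the summands are i.i.d. $\mathrm{Bernoulli}(p/2)$ for every fixed pair of seeds. The best choice is then $\zeta'=\zeta$, and

$$\delta^{\rm cpl}_\epsilon=1-\Big(\frac{1+(1-p)^m}{2}\Big)^r\qquad\text{under }P_{\rm null}.\tag{B.2}$$

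Now draw $\sigma^*$ uniformly, and compare $N$ labeled points from $P_{\sigma^*}$ with $N$ labeled points from $P_{\rm null}$. The marks and the vectors $v_i$ have the same distribution in both cases. If the marked vectors are linearly independent, their bits $y_i$ are independent and fair in both cases. Finally, $j$ uniform vectors in $\mathbb F_2^k$ are linearly dependent with probability at most $2^{j-k}$.

Hence, if $Np\le(1-\eta/2)b$, the total variation distance between the two samples is at most

$$\mathbb P\{\mathrm{Binomial}(N,p)>(1-\eta/4)b\}+2^{\,r-\eta b/4}\le e^{-cb}.\tag{B.3}$$

The last step is a Chernoff bound, and holds for some $c=c(\eta)>0$ and all $b\ge b_0(\eta,r)$. If (B.2) exceeds $\delta$, a valid test returns $1$ with probability at most $\alpha$ under $P_{\rm null}$. It then does so with probability at most $\alpha+e^{-cb}$ under some $P_{\sigma^*}$.

### B.2 Choosing the parameters

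For Theorem 2, put $\lambda'=\frac{1-\eta/2}{1-\eta}\log\frac1{1-\delta}$. Take $p=2\lambda'/n$ and $m=\lfloor(n-1)/r\rfloor$. Then $N_\ell\,p\le(1-\eta/2)b$, so (B.3) applies. Letting $n\to\infty$ and then $r\to\infty$, the quantity (B.2) tends to $1-e^{-\lambda'}>\delta$. We can therefore fix $r$ and $n_0$, depending only on $(\delta,\eta)$, so that $p\le1$ and (B.2) exceeds $\delta$ for all $n\ge n_0$. This proves the theorem.

For Proposition 1, take $r=m=1$ and $p=\min\{1,\,2\delta\frac{1-\eta/2}{1-\eta}\}$. Then (B.2) equals $p/2>\delta$. The predictions on a batch depend on just one of its points. A single-split test therefore depends on only $N\le(1-\eta)b/(2\delta)$ points, and (B.3) applies again. $\square$

## Appendix C. Proof of Theorem 3

Split the digits of the seed to obtain i.i.d. uniform variables $(U_j)_{j\in\mathbb Z}$. Write each tag as $J+V$, with $J\in\mathbb Z$ and $V\in[0,1)$. The algorithm $\widetilde{\mathcal A}$ reads the tag of the first training point and runs $\mathcal A$ with the seed

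$$U_{J_1}+V_1\,\mathbb 1\{|\mathcal D|=n\}\pmod1.$$

On the empty dataset it uses $U_0$. For every dataset this effective seed is uniform, so $\widetilde{\mathcal A}$ is a reseeding. Any coupling of effective seeds lifts to a coupling of seeds, so $\widetilde{\mathcal A}$ inherits symmetry from $\mathcal A$.

Fix an integer $M\ge(N_\ell+N_u)^2/\gamma$ with $M\ge1$. Under $\nu_{\rm null}$, let $J$ be uniform on $[M]$, and let $V$ be uniform and independent of $J$. Take any coupling of the two seeds $(U_j)$ and $(U_j')$. Given both seeds and $J_1$, the variable $U_{J_1}+V_1$ is uniform modulo one. Also, $U'_{J_1}$ is marginally uniform. The two effective seeds are thus independent uniforms, independent of the untagged data. Every coupling has failure probability $\delta^\perp_\epsilon>\delta$, so the test returns $1$ with probability at most $\alpha$.

For $v\in[0,1)^M$, let $\nu_v$ draw $J$ uniformly on $[M]$ and set $V=v_J$. Given any coupling $Q$ for $\mathcal A$, draw $(\zeta_j,\zeta'_j)_{j\in\mathbb Z}$ i.i.d. from $Q$. Set

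$$U_j=\zeta_j-v_j\pmod 1,\qquad U'_j=\zeta'_j,$$

where $v_j=0$ for $j\notin[M]$. This is a coupling for $\widetilde{\mathcal A}$. Its effective seeds have distribution $Q$ and are independent of the untagged data. The inequality in the theorem therefore holds for every $\nu_v$.

Finally, draw $v$ uniformly. Conditional on the observed values of $J$ being distinct, the data have the same distribution as under $P\otimes\nu_{\rm null}$. A repetition has probability at most $(N_\ell+N_u)^2/M\le\gamma$. The power averaged over $v$ is thus at most $\alpha+\gamma$, and so the same bound holds for some $v$. $\square$

## Appendix D. Proof of Theorem 4

### D.1 Part (a)

Form $k=\lfloor\kappa\rfloor$ disjoint batches $W^{(1)},\dots,W^{(k)}$, and put $t=\frac12\log(\delta/\delta')$. Define

$$B(\xi,\xi')=\sum_{i=1}^k\mathbb 1\{|f_\xi(W^{(i)})-g_{\xi'}(W^{(i)})|>\epsilon\},\qquad S=\inf_Q\Big\{t\int B\,dQ+I(Q)\Big\}.$$

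The test returns $1$ when $S\le k\delta(1-e^{-t})-\log(1/\alpha)$.

*The test is black-box.* Given the data, let $\mu$ and $\nu$ be the distributions of the vectors $(f_\xi(W^{(i)}))_{i\le k}$ and $(g_{\xi'}(W^{(i)}))_{i\le k}$. Then

$$S=\inf_\Pi\Big\{t\int\sum_i\mathbb 1\{|x_i-y_i|>\epsilon\}\,d\Pi(x,y)+\mathrm{KL}(\Pi\,\|\,\mu\otimes\nu)\Big\},$$

where $\Pi$ ranges over couplings of $\mu$ and $\nu$. One inequality follows from data processing. The other follows by pulling the density $d\Pi/d(\mu\otimes\nu)$ back to the seeds.

The right side is weakly lower semicontinuous in $(\mu,\nu)$, by Prokhorov's theorem and the lower semicontinuity of the cost and of relative entropy. In particular, it is measurable. The distributions $\mu$ and $\nu$ are recovered almost surely as limits of empirical distributions, from countably many calls with i.i.d. seeds.

*Validity.* Let $D(\xi,\xi')=\mathbb P\{|f_\xi(W)-g_{\xi'}(W)|>\epsilon\}$ for fixed seeds, and put

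$$\Lambda=\iint\exp\{k(1-e^{-t})D(\xi,\xi')-tB(\xi,\xi')\}\,d\xi\,d\xi'.$$

Since $B(\xi,\xi')\sim\mathrm{Binomial}(k,D(\xi,\xi'))$, we have $\mathbb E[\Lambda]\le1$. The Donsker–Varadhan inequality states that $\int\phi\,dQ-I(Q)\le\log\iint e^{\phi}$ for bounded $\phi$. If the triple is not coupling-stable, then $\int D\,dQ>\delta$ for every coupling $Q$, and so

$$\log\Lambda\ge k\delta(1-e^{-t})-S.$$

Thus $\widehat T=1$ implies $\Lambda\ge1/\alpha$, which has probability at most $\alpha$.

*Power.* If $\delta_\epsilon(Q)\le\delta'$, then $\int B\,dQ$ is a sum of $k$ i.i.d. variables in $[0,1]$ with mean at most $\delta'$. Hence

$$\mathbb E[e^S]\le\exp\{I(Q)+k\delta'(e^t-1)\}.$$

Since $\delta(1-e^{-t})-\delta'(e^t-1)=h$, Markov's inequality gives $\mathbb P\{\widehat T=0\}\le\alpha^{-1}e^{I(Q)-kh}$.

### D.2 Part (b)

Use the algorithm of Appendix B.1 with $r=1$ and $m=n-1$. Define $p'<p$ by

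$$(1-p)^m=1-2\delta,\qquad(1-p')^m=1-2\delta'.$$

By (B.2), coupling stability fails under $P_{\rm null}$ for any marking probability larger than $p$. By continuity, a valid test returns $1$ with probability at most $\alpha$ at marking probability $p$ as well.

Modify $P_{\sigma^*}$ by flipping the bit $y$ of each marked point with probability $p'/(2p)$. Under the shift coupling, the summands of (B.1) are now i.i.d. $\mathrm{Bernoulli}(p'/2)$. Hence $\delta^{\rm cpl}_\epsilon\le\{1-(1-p')^m\}/2=\delta'$.

Reveal the marks to the test, and put $\beta=1-p'/p$. Relative to $P_{\rm null}$, an unmarked point has likelihood ratio $1$, and a marked point has likelihood ratio $1+\beta(-1)^{y+\langle v,\sigma^*\rangle}$. Under $P_{\rm null}$, the product of the one-point ratios for two values of $\sigma^*$ has mean $1+p\beta^2$ if the values are equal, and mean $1$ otherwise.

For uniform $\sigma^*\in\mathbb F_2^{b-1}$, the $\chi^2$-divergence of the mixture from the null sample is therefore at most $2^{1-b}e^{N_\ell p\beta^2}$. The total variation distance is at most half the square root of this, and so is at most $2^{-b/2}e^{N_\ell p\beta^2/2}$.

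It remains to bound $p\beta^2$. Bernoulli's inequality gives $p\ge2\delta/m$. By convexity and $\delta\le1/4$,

$$2(\delta-\delta')=(1-p')^m-(1-p)^m\ge m(1-p)^{m-1}(p-p')\ge\frac m2(p-p').$$

Consequently,

$$p\beta^2=\frac{(p-p')^2}{p}\le\frac{8(\delta-\delta')^2}{\delta m}\le\frac{32h}{m}.$$

The stated bound thus holds for the power averaged over $\sigma^*$, and hence for some $\sigma^*$. $\square$
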